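# The mean current determines a surface template under unknown separable Gaussian deformations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Coulaud and Richard showed how to estimate the mean of a population of surfaces represented as currents, but left out random deformations of the template. Under such deformations, the mean current is blurred and is no longer a surface. We prove that it still determines the template. This holds for every compact oriented $C^1$ surface displaced by a centered $C^1$ Gaussian field with a separable covariance $k(x,y)A$. The scalar kernel $k$, positive on the diagonal, and the positive definite matrix $A$ are both unknown, and no point correspondences are given. Suppose in addition that the template is closed, smooth and without cylindrical piece, and that the variance $k(x,x)$ is smooth. Then the mean and autocovariance of the current determine the whole kernel. The law of the observations does so even after an independent Gaussian term of unknown covariance is added. We deduce consistent estimates over compact classes of models. For closed templates and $A=I$, we obtain a logarithmic rate under bounds on the geometry and the variance, and the parametric rate in regular finite-dimensional families.

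**Keywords and phrases:** surface statistics, random currents, deformable templates, identifiability, heat equation, computational anatomy.

## 1. Introduction

A basic task of Computational Anatomy is to summarize a population of shapes by a typical shape and a law of variation around it [11]. The usual model reads

$$S_j=\varphi_j\cdot\mathcal S+B_j, \tag{1}$$

where $\mathcal S$ is the template, $\varphi_j$ a random deformation and $B_j$ an additive variation. For surfaces, only the image of the template is seen. Nothing tells which point of $S_j$ comes from which point of $\mathcal S$, and finding these correspondences is a central difficulty of shape modeling [5].

Currents represent surfaces without correspondences [20, 7]. Coulaud and Richard [4] turned them into random linear forms and proved that a Galerkin approximation of the empirical mean converges to the mean current. Their model has no deformations, and they name deformations and covariance estimation as the next problems. Once deformations are present, their estimate converges to a blurred template. The amount of blur is unknown and changes from point to point. It is then unclear whether the template is determined by the data at all.

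Earlier work does not settle this. Estimates based on registering and averaging can be inconsistent [2, 6]. The Bayesian estimate of [1] converges to the set of parameters that best fit the law of the data, which leaves identifiability as a separate question. Consistent moment estimates exist for Gaussian perturbations of finitely many landmarks, but the landmarks must be labelled [16]. Deconvolution methods for manifolds [9] or for unknown noise [8] use a noise whose law does not depend on the position. When the variance varies, continuous Gaussian mixtures are not identifiable in general [15]. On the line, this can happen even if the variance is a known smooth function of the location [18].

In this paper, we take $\varphi_j=\mathrm{id}+v_j$, with $v_j$ a centered Gaussian field, as in [1, 17]. Its covariance is separable, of the form $k(x,y)A$, as in the landmark models of [10, 16]. It is otherwise unknown, and need not be small or stationary. We show that the mean current determines the template, the matrix $A$ (normalized by $\det A=1$) and the variance $k(x,x)$, assumed positive (Theorem 1). For a smooth closed template without cylindrical piece and a smooth variance, the autocovariance then determines $k$ (Theorem 2). So the full law of the deformation, tangential motion included, is encoded in two moments of the unparametrized surface. For closed templates, we also separate the deformed surface from an independent Gaussian term $B_j$ of unknown covariance (Theorem 3). To our knowledge, these are the first identifiability results for Model (1) with unlabelled surfaces in which both the template and the deformation kernel are nonparametric.

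The proofs treat the variance as a time variable. The mean current becomes the final state of a heat source carried by a surface of $\mathbb R^4$, and such a source is too thin to cancel. The underlying tool, Proposition 1, is a variant in several variables of a heat potential criterion of Nguyen and Nguyen [18, Theorem 3.3], and is dual to Runge-type approximation [14]. The autocovariance involves three covariance parameters at once, and the main work is to reduce it to two successive problems of the same kind.

Section 2 sets up the model. Section 3 proves identifiability. Section 4 constructs estimates and establishes their consistency and rates.

## 2. Surface modeling

### 2.1. Representations of surfaces

A surface $\mathcal S$ is a nonempty compact oriented $C^1$ surface embedded in $\mathbb R^3$. It is *closed* if its boundary is empty. We write $\sigma$ for its area measure, $n_x$ for its unit normal, and $\partial_1,\partial_2$ for derivatives along a direct orthonormal tangent basis $t_1,t_2$. Smooth means $C^\infty$. On $\mathbb C^3$, the product $\xi\cdot\eta$ is bilinear, $\xi^2=\xi\cdot\xi$, and $e_\xi(z)=e^{\xi\cdot z}$.

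The current of a map $Y\in C^1(\mathcal S,\mathbb R^3)$ acts on continuous vector fields by

$$T_Y(w)=\int_{\mathcal S}\det\big(w(Y),\partial_1Y,\partial_2Y\big)\,d\sigma. \tag{2}$$

It is a vector measure of mass at most $C\|Y\|_{C^1}^2$, and is unchanged by orientation-preserving reparametrizations. The map $Y$ need not be injective.

We use two classical formulas for closed surfaces and smooth fields $w$. The first is

$$T_Y(w)=\int_{\mathbb R^3}\omega_Y\operatorname{div}w\,dz. \tag{3}$$

Here the winding number $\omega_Y$ is integrable, compactly supported, integer-valued, and locally constant outside the null set $Y(\mathcal S)$. The second, for smooth $\mathcal S$ and $h\in C^1(\mathcal S,\mathbb R^3)$, is

$$\frac{d}{dr}T_{Y+rh}(w)\Big|_{r=0}=\int_{\mathcal S}(\operatorname{div}w)(Y)\det(h,\partial_1Y,\partial_2Y)\,d\sigma. \tag{4}$$

It follows from Stokes' formula for smooth $Y,h$, and by density in general.

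As in [4], currents are observed through a Hilbert space $V=V_0^3$. We let $V_0$ have the reproducing kernel $\int e^{i\zeta\cdot(x-y)}\varpi(\zeta)\,d\zeta$, where $\varpi$ is even, continuous, positive and integrable. This covers Gaussian and Sobolev kernels. A finite vector measure $\mu$ satisfies

$$\|\mu\|_{V^*}^2=\int_{\mathbb R^3}|\mathcal F\mu(i\zeta)|^2\varpi(\zeta)\,d\zeta,\qquad \mathcal F\mu(\xi)=\int e_\xi\,d\mu. \tag{5}$$

Hence $V$ is dense in the space $C_0$ of continuous fields vanishing at infinity, and $Y\mapsto T_Y$ is continuous from $C^1$ to $V^*$.

### 2.2. Random deformations

The following assumption is in force throughout.

**Assumption 1.** *The displacement $v$ is a centered Gaussian random element of $C^1(\mathcal S,\mathbb R^3)$ with*
$$\mathbb E[v(x)v(y)^{\mathsf T}]=k(x,y)A,$$
*where $A$ is symmetric positive definite, $\det A=1$, and $s(x):=k(x,x)>0$ on $\mathcal S$.*

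Let $T=T_{\mathrm{id}+v}$, with mean $\mu(w)=\mathbb E[T(w)]$ and autocovariance $\gamma^T(w,w')=\operatorname{Cov}(T(w),T(w'))$. By density, Fernique's theorem [3] and dominated convergence, their values on $V$ determine their values on all continuous fields of exponential growth. We set

$$\Gamma=\{(x,s(x)):x\in\mathcal S\}\subset\mathbb R^4,\qquad b_x=n_x\times\nabla s(x).$$

Fix $x\in\mathcal S$ and $\xi\in\mathbb R^3$. Weighting the law of $v$ by $e^{\xi\cdot v(x)}$ shifts the mean of $\partial_iv(x)$ by $\frac12\partial_is(x)A\xi$. Moreover, $\mathbb E[\partial_1v\times\partial_2v]=0$ because $A$ is symmetric. So, for any deterministic $g\in C^1(\mathcal S,\mathbb R^3)$,

$$\mathbb E\big[e^{\xi\cdot(g+v)}\,\partial_1(g+v)\times\partial_2(g+v)\big]=e^{\xi\cdot g+s\,\xi\cdot A\xi/2}\,\alpha_1\times\alpha_2,\qquad \alpha_i=\partial_ig+\tfrac12(\partial_is)A\xi. \tag{6}$$

Taking $g=\mathrm{id}$ and continuing analytically, we get

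$$\mathcal F\mu(\xi)=\int_{\mathcal S}\big(n_x+\tfrac12A\xi\times b_x\big)\,e^{\xi\cdot x+s(x)\,\xi\cdot A\xi/2}\,d\sigma(x),\qquad \xi\in\mathbb C^3. \tag{7}$$

In particular, $\mu$ has a smooth density and depends only on $(\mathcal S,s,A)$.

The change of coordinates $A^{-1/2}$ reduces any model to one with $A=I$. In that case, put $H_\xi(z,t)=e^{\xi\cdot z+t\xi^2/2}$. Then (7) gives

$$\mu(\xi e_\xi)=\langle\nu,H_\xi\rangle,\qquad\text{where}\quad\langle\nu,\Phi\rangle=\int_{\mathcal S}n_x\cdot\nabla_z\Phi(x,s(x))\,d\sigma(x). \tag{8}$$

### 2.3. Observation model

We observe

$$S_j^\rho=T_{\mathrm{id}+v_j}+B_j+\epsilon_j^\rho,\qquad j\in\{1,\dots,K\}. \tag{9}$$

The pairs $(v_j,B_j)$ are independent copies of $(v,B)$, where $B$ is a centered random element of $V^*$ with $\mathbb E\|B\|_{V^*}^2<\infty$. The term $\epsilon_j^\rho$ is the error due to meshing at precision $\rho$. We only require that $\mathbb E\|\epsilon_j^\rho\|_{V^*}\le a(\rho)$, with $a(\rho)\to0$ as $\rho\to0$.

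## 3. Identifiability

We compare two models satisfying Assumption 1. Primes refer to the second.

### 3.1. The template

**Theorem 1** (Identifiability of the template)**.** *If $\mu=\mu'$, then $\mathcal S=\mathcal S'$ as oriented surfaces, $s=s'$ and $A=A'$.*

*Proof.* Let $L=\partial_t-\frac12\Delta_z$, with transpose $L^{\mathsf T}$. Call a compact set $G\subset\mathbb R^4$ *thin* if $G+\mathbb R(\eta,0)$ is Lebesgue-null for some $\eta\in\mathbb R^3\setminus\{0\}$. Call a distribution a *first-order source* if it has the form $\Phi\mapsto\int\Phi\,dm_0+\int\nabla_z\Phi\cdot dm_1$, with $m_0,m_1$ finite measures of compact support. We rely on the next proposition, which is proved in the Appendix like all later ones.

**Proposition 1.** *Let $\nu$ be a distribution with thin support such that $\langle\nu,H_\xi\rangle=0$ for all $\xi$. Then $\nu=L^{\mathsf T}U$ for a distribution $U$ with $\operatorname{supp}U\subset\operatorname{supp}\nu$. If $\nu$ is a first-order source, then $\nu=0$.*

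Suppose first that $A=A'$. We may take $A=I$. The set $\Gamma\cup\Gamma'$ is thin, since a Lipschitz image of a three-dimensional manifold is null in $\mathbb R^4$. By (8) and Proposition 1, $\nu=\nu'$.

Near an interior point $x_0$ of $\mathcal S$, choose a $C^1$ function $f$ vanishing on $\mathcal S$ with $n\cdot\nabla f>0$. Let $\chi\ge0$ be a bump function concentrated at $(x_0,s(x_0))$. Then
$$\langle\nu,\chi f\rangle=\int_{\mathcal S}\chi(x,s(x))\,n_x\cdot\nabla f(x)\,d\sigma(x)>0.$$
So $\operatorname{supp}\nu=\Gamma$, and the sign above gives the orientation. Hence $\mathcal S=\mathcal S'$ and $s=s'$. This argument only requires $s,s'$ to be Lipschitz. Applied to $\nu$ alone, it also shows that $\mu\neq0$.

Now suppose that $A\ne A'$. Let $Z$ be the set of $\xi\in\mathbb C^3$ such that $\xi\cdot A\xi$ is a positive real number and $\xi\cdot A'\xi$ a negative one. Fix $\xi\in Z$ and let $\lambda\in\mathbb C$. Use (7) for the first model when $\operatorname{Re}\lambda^2\le0$, and for the second otherwise. Since $s,s'>0$, this gives
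$$|\mathcal F\mu(\lambda\xi)|\le C\exp\big(C|\lambda|-c|\operatorname{Re}\lambda^2|\big),\qquad c>0.$$
An entire function of exponential type with Gaussian decay on $\mathbb R$ is zero, because its Fourier transform is both compactly supported and analytic. So $\mathcal F\mu=0$ on $Z$.

The matrices $A,A'$ are not proportional. In suitable coordinates, $\xi\cdot A\xi=\sum\xi_i^2$ and $\xi\cdot A'\xi=\sum a_i\xi_i^2$, with $a_i>0$ and $a_1\neq a_2$. The map $\xi\mapsto(\xi\cdot A\xi,\xi\cdot A'\xi,\xi_3)$ takes the value $(1,-1,0)$ at a point where $\xi_1\xi_2\ne0$, and is a local holomorphic chart there. All nearby points that are real in this chart belong to $Z$. Thus $\mathcal F\mu\equiv0$, which contradicts $\mu\ne0$. □

### 3.2. The deformation kernel

**Assumption 2.** *The surface $\mathcal S$ is closed, $\mathcal S$ and $s$ are smooth, and $\mathcal S$ has no cylindrical piece: no fixed nonzero vector is tangent to $\mathcal S$ throughout a nonempty open subset.*

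The last condition holds when the Gaussian curvature is nonzero on a dense set. In particular, it holds for every closed real-analytic surface.

**Theorem 2** (Identifiability of the kernel)**.** *Suppose that the first model satisfies Assumption 2. If $\mu=\mu'$ and $\gamma^T=\gamma^{T'}$, then $(\mathcal S,k,A)=(\mathcal S',k',A')$.*

*Proof.* By Theorem 1, the models share $\mathcal S$, $s$ and $A$, and we may take $A=I$. Fix $R$ larger than $\sup|k|$ and $\sup|k'|$.

*Step 1: the autocovariance as a thin source.* We freeze the second argument of $\gamma^T$.

**Proposition 2.** *Let $\mathcal S$ be smooth and closed, and $A=I$. For nonzero $\xi,\eta\in\mathbb R^3$, one has $\gamma^T(\xi e_\xi,\eta e_\eta)=\xi^2\langle\nu_\eta,H_\xi\rangle$, where*

$$\begin{aligned}\langle\nu_\eta,\Phi\rangle=\iint_{\mathcal S\times\mathcal S}H_\eta(y,s(y))\Big[&(\eta\cdot n_y)\int_0^{k(x,y)}\Big((\eta\cdot n_x)\Phi+\tfrac12(b_x\times\eta)\cdot\nabla_z\Phi\Big)(x+\tau\eta,s(x))\,d\tau\\&+(p\,\Phi+q\cdot\nabla_z\Phi)\big(x+k(x,y)\eta,s(x)\big)\Big]\,d\sigma(x)\,d\sigma(y).\end{aligned} \tag{10}$$

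*Here $p(x,y,\eta)\in\mathbb R$ and $q(x,y,\eta)\in\mathbb R^3$ depend on $k$. They are polynomials in $\eta$ with coefficients continuous in $(x,y)$, and $q=0$ wherever $\nabla s(x)=0$.*

The difference $\nu_\eta-\nu'_\eta$ is a first-order source supported in $\Gamma+[-R,R](\eta,0)$. This set is thin in the direction $\eta$. By Proposition 1,

$$\nu_\eta=\nu'_\eta. \tag{11}$$

*Step 2: localization in $x$.* Call a point *sloping* if $\nabla s\ne0$ there, and *level* if $s$ is constant near it. These points form a dense open set $\mathcal S_0\subset\mathcal S$. Fix $x_0\in\mathcal S_0$ and $\chi\in C_c^\infty(-R,R)$.

Let $\theta$ be a unit vector with $\theta\cdot n_{x_0}\ne0$. Choose $r>0$ and a neighborhood $O$ of $x_0$ in $\mathcal S$, made of points of the same type. We require $(x,\tau)\mapsto x+\tau\theta$ to be a diffeomorphism from $O\times(-r,r)$ onto an open set that meets $\mathcal S$ only in $O$. Let $\eta=a\theta$ with $0<a<r/(2R)$, and let $\phi\in C_c^\infty(O)$. Define, with extension by zero,

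$$\Phi(x+\tau\eta,t)=\begin{cases}\phi(x)\chi(\tau)&\text{if $x_0$ is level,}\\ 2(\eta\cdot n_x)\,\phi(x)\chi(\tau)\,(s(x)-t)&\text{if $x_0$ is sloping.}\end{cases}$$

By the choice of $a$, only points $x\in O$ contribute to (10). The function $x+\tau\eta\mapsto s(x)$ has gradient
$$\nabla s-\frac{\eta\cdot\nabla s}{\eta\cdot n_x}\,n_x=\frac{b_x\times\eta}{\eta\cdot n_x}.$$
In the sloping case, we thus have $\Phi=0$ and $\nabla_z\Phi=2\phi\chi\,b_x\times\eta$ at the points $(x+\tau\eta,s(x))$. In neither case does a derivative of $\phi$ appear in (10). Since $\phi$ is arbitrary, (11) gives an identity at $x=x_0$:

$$\int_{\mathcal S}P(y,\eta)\,H_\eta(y,s(y))\,d\sigma(y)=0, \tag{12}$$

where, with $k,k'$ evaluated at $(x_0,y)$,

$$P(y,\eta)=D(\eta)\,(\eta\cdot n_y)\int_{k'}^{k}\chi(\tau)\,d\tau+\tilde p(y,\eta)\chi(k)-\tilde p'(y,\eta)\chi(k').$$

In the level case, $D(\eta)=\eta\cdot n_{x_0}$ and $\tilde p=p$. In the sloping case, $D(\eta)=(b_{x_0}\times\eta)^2$ and $\tilde p=2q\cdot(b_{x_0}\times\eta)$. The left side of (12) is entire in $\eta$ and vanishes on a segment in each transversal direction. Hence (12) holds for all $\eta$.

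*Step 3: localization in $y$.* Suppose that $k(x_0,y_0)\ne k'(x_0,y_0)$. Choose $\chi$ supported strictly between these two values, with $\int_{k'}^k\chi=1$ at $y_0$. For $y$ near $y_0$, all terms depending on the kernels disappear:
$$P(y,\eta)=D(\eta)\,(\eta\cdot n_y).$$
Set $\zeta_y=n_y$ at level points and $\zeta_y=n_y+i\nabla s(y)/|\nabla s(y)|$ at sloping points.

**Proposition 3.** *Let $\mathcal S$ be closed, and let $\mathcal S,s$ be smooth. Let $P(y,\eta)$ be a polynomial in $\eta$ with continuous coefficients that satisfies (12) for all $\eta$. If $P(y,\cdot)$ is homogeneous of degree $m\ge2$ for $y$ in an open set $O'$, then $P(y,\zeta_y)=0$ on $O'\cap\mathcal S_0$.*

As $\zeta_y\cdot n_y=1$, we get $D(\zeta_y)=0$ on a nonempty open set of points $y$ of a single type. There are three cases.

- If $x_0$ is level, the real part gives $n_{x_0}\cdot n_y=0$.
- If $x_0$ and $y$ are sloping, then $\zeta_y^2=0$ and $D(\zeta_y)=-(b_{x_0}\cdot\zeta_y)^2$. So $b_{x_0}\cdot n_y=0$.
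- If $x_0$ is sloping and $y$ is level, then $n_y$ is parallel to $b_{x_0}$.

In each case a fixed nonzero vector is tangent to $\mathcal S$ on an open set, contrary to Assumption 2. So $k=k'$ on $\mathcal S_0\times\mathcal S$, and everywhere by continuity. □

### 3.3. The additive variations

When $B$ is independent of $v$, the observed autocovariance is $\gamma^T+\gamma^B$. Second moments cannot split this sum if $\gamma^B$ is unknown. The integer values of the winding number make it possible.

**Theorem 3** (Identifiability of the full model)**.** *Suppose that $\mathcal S$ is closed and that, in both models, the additive term is centered Gaussian and independent of the displacement. If $T+B$ and $T'+B'$ have the same law, then $\gamma^B=\gamma^{B'}$. If the first model also satisfies Assumption 2, then $(\mathcal S,k,A)=(\mathcal S',k',A')$.*

*Proof.* By Theorem 1, $\mathcal S'=\mathcal S$. Put $Q(w)=\gamma^T(w,w)-\gamma^{T'}(w,w)$, which equals $\gamma^{B'}(w,w)-\gamma^B(w,w)$ on $V$. Independence gives

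$$\mathbb E\,e^{iT(w)}=e^{-Q(w)/2}\,\mathbb E\,e^{iT'(w)} \tag{13}$$

for $w\in V$, and hence for $w\in C_0$.

Let $\omega,\omega'$ be the two random winding numbers. By Fubini's theorem, almost every point of $\mathbb R^3$ is almost surely outside both deformed surfaces. Take such points $z_1,\dots,z_l$, and mollifiers $\phi_{i,\varepsilon}$ concentrating at $z_i$. For $a\in\mathbb R^l$, apply (13) to $w=\sum_ia_i\nabla\Delta^{-1}\phi_{i,\varepsilon}\in C_0$. By (3), $T(w)\to\sum_ia_i\omega(z_i)$ almost surely as $\varepsilon\to0$, and likewise for $T'$.

The limiting characteristic functions do not vanish near $a=0$. So the real quadratic forms $a\mapsto Q(w)$ converge near $0$, hence everywhere, to a quadratic form $Q_0$. We obtain
$$\mathbb E\,e^{i\sum a_i\omega(z_i)}=e^{-Q_0(a)/2}\,\mathbb E\,e^{i\sum a_i\omega'(z_i)}.$$
Both expectations equal $1$ on $(2\pi\mathbb Z)^l$. Thus $Q_0$ vanishes on a lattice and is zero. The vectors $(\omega(z_i))_i$ and $(\omega'(z_i))_i$ therefore have the same law.

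Now let $w$ be smooth with compact support. Draw the $z_i$ uniformly in a ball containing this support, independently of each other and of the surfaces. Conditionally on the surface, the law of large numbers and (3) show that the averages of $\omega(z_i)\operatorname{div}w(z_i)$ converge to $T(w)$ divided by the volume of the ball. The same holds for $T'$. So $T(w)$ and $T'(w)$ have the same law, and $Q=0$ by density. This gives $\gamma^B=\gamma^{B'}$ and $\gamma^T=\gamma^{T'}$. Theorem 2 gives the last claim. □

## 4. Template estimation

### 4.1. Estimates

Let $\Pi_N$ be finite-rank orthogonal projections of $V^*$ that converge strongly to the identity. The estimate of [4] is $\widehat\mu=\Pi_N\frac1K\sum_jS_j^\rho$. In Model (9), the triangle inequality gives

$$\mathbb E\|\widehat\mu-\mu\|_{V^*}\le C\delta,\qquad \delta=K^{-1/2}+a(\rho)+\|\Pi_N\mu-\mu\|_{V^*}. \tag{14}$$

Fix a reference surface $\mathcal M$. We encode a deformation model by the Gaussian law $\theta$ of $g+v\circ g$ on $C^1(\mathcal M,\mathbb R^3)$, where $g$ is an orientation-preserving $C^1$ parametrization of the template. Let $\mathcal K$ be a weakly compact set of such laws, all satisfying Assumption 1, which contains an encoding of the true model.

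The *mean estimate* is a measurable minimizer of $\|\mu_\theta-\widehat\mu\|_{V^*}$ over $\mathcal K$.

When $B$ is Gaussian and independent of $v$, let $\mathcal B$ be a weakly compact set of centered Gaussian laws on $V^*$ that contains its law. The *full estimate* is a measurable minimizer, over $\mathcal K\times\mathcal B$, of the bounded Lipschitz distance between the law of $T+B$ and the empirical law of the $\Pi_NS_j^\rho$. Neither estimate registers any observation.

### 4.2. Consistency

We write $d_H$ for the Hausdorff distance.

**Theorem 4** (Consistency)**.** *Let $K,N\to\infty$ and $\rho\to0$, at any relative speeds.*

*(i) The mean estimate satisfies $d_H(\widehat\Gamma,\Gamma)\to0$ and $\widehat A\to A$ in probability. In particular, $d_H(\widehat{\mathcal S},\mathcal S)\to0$ in probability.*

*(ii) Suppose that $B$ is Gaussian and independent of $v$, and that the true model satisfies Assumption 2. Then the full estimate has the same properties. Moreover, in probability, the graph of $\widehat k$ converges to that of $k$ for $d_H$, and the estimated law of $B$ converges weakly to the true one.*

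*Proof.* Consider a weakly convergent sequence in $\mathcal K$. By Skorokhod's representation and Fernique's bound, which is uniform over tight Gaussian families, it can be realized by random maps converging in every $L^p(\Omega;C^1)$. Hence $\Gamma$, $A$, the graph of $k$, $\mu_\theta$ and the law of $T+B$ depend continuously on the parameters.

For (i), we have $\|\mu_{\widehat\theta}-\mu\|_{V^*}\le2\|\widehat\mu-\mu\|_{V^*}$, which tends to $0$ in probability by (14). Along any sequence with $\mu_{\theta_l}\to\mu$, every limit point in $\mathcal K$ has mean current $\mu$. By Theorem 1 it has the true $\Gamma$ and $A$. Compactness gives the claim.

For (ii), the empirical law of the $T_{\mathrm{id}+v_j}+B_j$ converges weakly to their law, almost surely. Its expected bounded Lipschitz distance to the empirical law of the $\Pi_NS_j^\rho$ is at most
$$a(\rho)+\mathbb E\|(\Pi_N-I)(T+B)\|_{V^*}\to0.$$
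The same compactness argument applies, with Theorem 3 in place of Theorem 1. □

### 4.3. Rates

From now on, $A=I$. We consider two kinds of classes.

The class $\mathcal C(r_0,s_0)$ consists of pairs $(\mathcal S,s)$ as follows. The surface is closed, connected, of class $C^2$, contained in the unit ball and oriented outward. It meets no open ball of radius $r_0$ tangent to it. The function $s$ is $C^1$ and $s_0$-Lipschitz, with $0<s\le s_0$.

A *regular family* is given by maps $(g_\theta,s_\theta):\mathcal M\to\mathbb R^3\times(0,\infty)$ on a smooth closed surface. They are jointly smooth in $\theta$ and the point of $\mathcal M$, for $\theta$ near a compact set $\mathcal P$ of a Euclidean space. Each $g_\theta$ is an embedding, the images $\Gamma_\theta$ of these maps are pairwise distinct, and no derivative $(\dot g,\dot s)$ in a nonzero direction of $\theta$ is everywhere tangent to $\Gamma_\theta$.

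**Theorem 5** (Stability)**.**

*(i) For each $\alpha\in(0,1/2)$, there is $C$ such that any two elements of $\mathcal C(r_0,s_0)$ with $\|\mu-\mu'\|_{V^*}\le\varepsilon\le1/2$ satisfy*
$$d_H(\mathcal S,\mathcal S')\le C\big(\log(1/\varepsilon)\big)^{-\alpha}.$$
*If $r_0<1/2$, this inequality fails for every $\alpha>2$.*

*(ii) In a regular family, $|\theta-\theta'|\le C\|\mu_\theta-\mu_{\theta'}\|_{V^*}$ on $\mathcal P$.*

Suppose that the true model lies in one of these classes, and minimize the distance to $\widehat\mu$ over the class, up to $K^{-1/2}$. By (14), the template error is $O_{\mathbb P}((\log(1/\delta))^{-\alpha})$ in case (i) and $O_{\mathbb P}(\delta)$ in case (ii).

*Proof.* (i) We may assume that $\lambda=\log(1/\varepsilon)$ is large. Constants $c,C>0$ depend only on $r_0,s_0,\alpha,\varpi$. Put
$$\kappa=\lambda^\alpha e^{i\pi/4},\qquad G(z)=\frac{e^{-\kappa|z|}}{4\pi|z|},\qquad u(z)=\int_{\mathcal S}n_x\cdot\nabla G(x-z)\,e^{\kappa^2s(x)/2}\,d\sigma(x).$$
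Since $\kappa^2$ is imaginary, the unknown variance only enters through a factor of modulus one. The function $f=u-u'$ solves $\Delta f=\kappa^2f$ away from the two surfaces. We follow the scheme used in inverse scattering [13, 19]: bound $f$ far away, then propagate the bound to the surface.

**Proposition 4.** *For $4\le|z|\le6$, one has $|f(z)|\le e^{-c\lambda/\log\lambda}$.*

**Proposition 5.** *For $z\notin\mathcal S$, one has $|u(z)|\le Ce^{-|\kappa|\operatorname{dist}(z,\mathcal S)/2}$. If $h>0$, $|\kappa|\to\infty$ and $|\kappa|^2h\to0$, then $|u(x_0+hn_{x_0})|\to1/2$, uniformly over the class and over $x_0\in\mathcal S$.*

**Proposition 6.** *If $\Delta f=\kappa^2f$ in a ball $B(z,R)$ and $\kappa^2$ is imaginary and nonzero, then $\log\int_{B(z,r)}|f|^2$ is a convex function of $\log r$ for $r<R$.*

Let $d=d_H(\mathcal S,\mathcal S')$, which we may assume positive. Surfaces of the class are locally graphs of uniform size with bounded second derivatives. So any sequence in the class has a subsequence converging in $C^1$ to an embedded surface, with variances converging uniformly to a Lipschitz function. The expression (8) passes to the limit. The first part of the proof of Theorem 1 then shows that $d\le r_0/10$ when $\varepsilon$ is small.

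Let $\mathcal O$ be the set of points outside $\mathcal S$ at distance at least $r_0/2$ from it. It is connected, being a retract of the exterior along the normals. It is unbounded and misses $\mathcal S'$, so it lies outside $\mathcal S'$.

Choose a point of one surface at distance $d$ from the other, together with its projection on the other. Call them $x_0\in\mathcal S$ and $x_0'\in\mathcal S'$. The segment joining them is normal to both surfaces. The two outer normals agree, since otherwise the point $x_0+\frac{r_0}2n_{x_0}$ of $\mathcal O$ would lie inside $\mathcal S'$. Call this normal $n$. After exchanging the surfaces if needed, $x_0=x_0'+dn$. With $z_*=x_0+\frac{r_0}{2}n$, the ball $B(z_*,r_0/2)$ lies in both outer tangent balls, so it misses both surfaces.

Let $r_1=r_0/10$. The set $\mathcal O\cap\overline B(0,5)$ is connected. A covering argument joins $z_*$ to the sphere $|z|=5$ by a bounded number of its points, with steps at most $r_1$. Balls of radius $3r_1$ centered at these points miss both surfaces, and $|f|\le C$ by Proposition 5. Start from Proposition 4 and apply Proposition 6 with radii $r_1,2r_1,3r_1$ along this chain. We get
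$$\int_{B(z_*,r_1)}|f|^2\le e^{-c\lambda/\log\lambda}.$$

Take $h=\lambda^{-\beta}$ with $2\alpha<\beta<1$, and $z=x_0+hn$. Apply Proposition 6 at $z_*$ with radii $r_1$, $(r_0-h)/2$ and $r_0/2$. Since $|f|^2$ is subharmonic, the mean value inequality on $B(z,h/2)$ gives
$$|f(z)|^2\le Ch^{-3}e^{-ch\lambda/\log\lambda}\to0.$$
By Proposition 5, $|u(z)|\to1/2$. As $\operatorname{dist}(z,\mathcal S')=d+h$, we conclude that $1/4\le|u'(z)|\le Ce^{-|\kappa|d/2}$. Hence $d\le C\lambda^{-\alpha}$.

For the failure when $\alpha>2$, take $s=s'=s_0$ and the two radial graphs
$$r=\tfrac12\pm c\,m^{-2}\operatorname{Re}(\theta_1+i\theta_2)^m,\qquad|\theta|=1.$$
For small $c$ they belong to the class, and their distance is of order $m^{-2}$. The difference of the indicator functions of their interiors changes sign under the rotation of angle $\pi/m$ about the third axis. It is therefore orthogonal to polynomials of degree less than $m$. It follows that
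$$|\mathcal F(\mu-\mu')(i\zeta)|\le C|\zeta|^{m+1}e^{-s_0|\zeta|^2/2}/m!\le Ce^{-m},$$
and $\|\mu-\mu'\|_{V^*}\le Ce^{-m}$ by (5).

(ii) Let $F_\theta(\xi)=\mu_\theta(\xi e_\xi)$, viewed in $L^2$ of the imaginary unit ball. The map $\theta\mapsto F_\theta$ is $C^1$, and it is injective by the proof of Theorem 1. By (5) and compactness, it suffices to show that its differential is injective. By (4), (6) and (8),
$$\dot F(\xi)=\xi^2\int_{\mathcal S}\Big(f_1+\tfrac12\xi\cdot(f_1\nabla s+f_2n)\Big)H_\xi(x,s(x))\,d\sigma,\qquad f_1=\dot g\cdot n,\quad f_2=\dot s-\dot g\cdot\nabla s.$$
If $\dot F=0$, Proposition 1 shows that
$$\int_{\mathcal S}\Big(f_1\Phi+\tfrac12(f_1\nabla s+f_2n)\cdot\nabla_z\Phi\Big)(x,s(x))\,d\sigma=0$$
for every smooth $\Phi$. Multiples of the signed distance to $\mathcal S$ give $f_2=0$. Multiples of $s-t$, with $s$ extended off $\mathcal S$, then give $f_1|\nabla s|^2=0$. Only the term $f_1\Phi$ remains, so $f_1=0$. Thus $(\dot g,\dot s)$ is tangent to $\Gamma_\theta$, and the direction is zero. □

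## 5. Discussion

The mean current estimated in [4] keeps all the information on the template under separable Gaussian deformations. Under Assumption 2, the autocovariance of the deformed current also determines the deformation kernel, and hence the modes of variation of the population.

Some restriction on the deformations is necessary. Write $\mathbb R^3=\mathbb C\times\mathbb R$ and deform the unit sphere by $(\zeta,x_3)\mapsto(a\zeta,x_3)$, where $a$ is a complex random variable with $\mathbb Ea=1$. The displacement is centered, and the current depends only on $|a|$.

- If $a=2e^{\pm i\pi/3}$ with equal probabilities, the observed surface is a fixed ellipsoid. So centering alone does not identify the template.
- If $Z$ is a real standard Gaussian variable, the choices $a=1+(1+i)Z$ and $a=1+(1-i)Z$ give the same random current but different covariances. So Theorem 2 fails for general matrix-valued kernels, even when the whole law is known.

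Both examples persist when an independent Gaussian translation is added.

We do not know whether the mean current determines the template for every nonseparable Gaussian covariance, or whether the condition on cylindrical pieces can be removed. The best exponent in Theorem 5 (i) is also open, and we give no rate for the kernel. Flows of diffeomorphisms, unknown rotations and the efficient computation of the estimates are outside the scope of this paper.

## Appendix A: Proofs of the supporting propositions

*Proof of Proposition 1.* We use Malgrange's division theorem [12, Theorem 7.3.2]. It states that a constant-coefficient equation with compactly supported right side has a compactly supported solution if the Fourier–Laplace transform of the right side, divided by the symbol, is entire.

The entire function $(\xi,\tau)\mapsto\langle\nu,e^{\xi\cdot z+\tau t}\rangle$ vanishes for $\tau=\xi^2/2$, so it is divisible by $\tau-\xi^2/2$. Hence $\nu=L^{\mathsf T}U$ with $U$ compactly supported. Outside $\operatorname{supp}\nu$, the distribution $U$ solves the time-reversed heat equation. It is therefore smooth there, and real-analytic in $z$.

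Let $\eta$ be a direction in which $\operatorname{supp}\nu$ is thin. For almost every $(z,t)$, the line $(z+\mathbb R\eta,t)$ misses $\operatorname{supp}\nu$. On this line, $U$ is analytic with compact support, hence zero. By continuity, $U=0$ outside $\operatorname{supp}\nu$.

Finally, $U=E*\nu$, where $E$ is the time-reversed heat kernel. Both $E$ and $\nabla_zE$ are locally integrable in $\mathbb R^4$. If $\nu$ is a first-order source, then $U$ is a locally integrable function supported in a null set. So $U=0$ and $\nu=0$. □

*Proof of Proposition 2.* Put $J(Y)=T_Y(\xi e_\xi)/\xi^2$ and $M(g)=\mathbb E[J(g+v)]$. By (6), $M$ is smooth on $C^1(\mathcal S,\mathbb R^3)$. By (4) and (6), its differentials are

$$dM(g)[h]=\int_{\mathcal S}H_\xi(g,s)\det(h,\alpha_1,\alpha_2)\,d\sigma, \tag{15}$$

$$d^2M(g)[h,\tilde h]=\int_{\mathcal S}H_\xi(g,s)\Big((\xi\cdot\tilde h)\det(h,\alpha_1,\alpha_2)+\det(h,\partial_1\tilde h,\alpha_2)+\det(h,\alpha_1,\partial_2\tilde h)\Big)d\sigma. \tag{16}$$

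We use the Cameron–Martin formula [3]: for a continuous linear form $\ell$,
$$\mathbb E[\Psi(v)e^{\ell(v)}]=e^{\mathbb E[\ell(v)^2]/2}\,\mathbb E\big[\Psi\big(v+\mathbb E[\ell(v)v]\big)\big].$$
Fernique's theorem justifies all exchanges of expectations, integrals and derivatives below.

Fix $y\in\mathcal S$, with tangent basis $t_1,t_2$, and set $g=\mathrm{id}+k(\cdot,y)\eta$. The weight $e^{\eta\cdot v(y)}$ shifts $v$ by $k(\cdot,y)\eta$. This does not change a determinant whose first column is $\eta$. Hence
$$\mathbb E[J(\mathrm{id}+v)\,T(\eta e_\eta)]=\int_{\mathcal S}H_\eta(y,s(y))\,W(y)\,d\sigma(y),$$
where
$$W(y)=\mathbb E\big[J(g+v)\det\big(\eta,\,t_1+\partial_1v(y),\,t_2+\partial_2v(y)\big)\big].$$

Let $f_a\in C^1(\mathcal S)$ be the derivative of $k(\cdot,y)$ in $y$ along $t_a$, and let $(\mathbf e_i)$ be the canonical basis. Expand the determinant and apply the differentiated Cameron–Martin formula. Distinct coordinates of $v$ are independent, so
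$$W(y)=(\eta\cdot n_y)M(g)+dM(g)[h]+\sum_{i,j}\det(\eta,\mathbf e_i,\mathbf e_j)\,d^2M(g)[f_1\mathbf e_i,f_2\mathbf e_j],$$
with $h=(f_1t_2-f_2t_1)\times\eta$.

Subtracting the product of the means replaces $M(g)$ by $M(g)-M(\mathrm{id})$. Integrating (15) along the segment from $\mathrm{id}$ to $g$ gives
$$M(g)-M(\mathrm{id})=\int_{\mathcal S}\int_0^{k(x,y)}H_\xi(x+\tau\eta,s(x))\Big(\eta\cdot n_x+\tfrac12\xi\cdot(b_x\times\eta)\Big)\,d\tau\,d\sigma(x).$$
This is the first term of (10).

In the double sum, the coefficients are antisymmetric and $d^2M$ is symmetric. So we may replace $d^2M(g)[f_1\mathbf e_i,f_2\mathbf e_j]$ by
$$\tfrac12\big(d^2M(g)[f_1\mathbf e_i,f_2\mathbf e_j]-d^2M(g)[f_2\mathbf e_i,f_1\mathbf e_j]\big).$$
The first term of (16), the only one of degree two in $\xi$, cancels in this difference. Put $\beta_a=f_1\partial_af_2-f_2\partial_af_1$, with derivatives taken in $x$. The last two terms of $W(y)$ add up to
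$$\int_{\mathcal S}H_\xi(g,s)\Big(\det(h,\alpha_1,\alpha_2)+\beta_1\,\eta\cdot\alpha_2-\beta_2\,\eta\cdot\alpha_1\Big)d\sigma,\qquad\alpha_a=\partial_ag+\tfrac12(\partial_as)\xi.$$
The bracket does not depend on the choice of tangent bases. It is affine in $\xi$, since $\xi\times\xi=0$. Writing it as $p+\xi\cdot q$ gives (10), with the stated properties of $p$ and $q$. □

*Proof of Proposition 3.* Define $\langle\nu,\Phi\rangle=\int_{\mathcal S}(P(y,\nabla_z)\Phi)(y,s(y))\,d\sigma(y)$. By (12) and Proposition 1, $\nu=L^{\mathsf T}U$ with $U$ supported in $\Gamma$. Let $l_0$ be the order of $U$. A compactly supported distribution of order $l_0$ annihilates every function whose derivatives up to order $l_0$ vanish on its support [12, Theorem 2.3.3]. So $\langle\nu,\Phi\rangle=0$ whenever $L\Phi$ vanishes in this way on $\Gamma$.

Let $\phi$ be smooth and supported in a small connected open subset of $O'\cap\mathcal S_0$, whose points are all of one type. It suffices to construct such a $\Phi$ near $\Gamma$ with

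$$\langle\nu,\Phi\rangle=m!\int_{\mathcal S}P(y,\zeta_y)\,\phi(y)\,d\sigma(y). \tag{17}$$

Let $d$ be the signed distance to $\mathcal S$, with $\nabla d=n$ on $\mathcal S$. Extend functions on $\mathcal S$ so that they are constant along normals.

In the level case, $s=t_0$ near $\operatorname{supp}\phi$. Take
$$\Phi=\sum_{l=0}^{l_0+1}\frac{(t-t_0)^l}{2^l\,l!}\,\Delta^l(\phi\,d^m).$$
Then $L\Phi$ is a smooth multiple of $(t-t_0)^{l_0+1}$, supported above $\operatorname{supp}\phi$, and (17) holds.

In the sloping case, put $\varrho=d+i(s-t)/|\nabla s|$. Together with the projection on $\mathcal S$, the real and imaginary parts of $\varrho$ form local coordinates in which $\Gamma=\{\varrho=0\}$. On $\Gamma$ we have $\nabla_z\varrho=\zeta$, $\zeta^2=0$ and $\zeta\cdot\bar\zeta=2$. Hence, for a smooth function $\psi$ on $\mathcal S$ and $a+b\ge2$,

$$L(\psi\,\varrho^a\bar\varrho^{\,b})=-2ab\,\psi\,\varrho^{a-1}\bar\varrho^{\,b-1}+O(|\varrho|^{a+b-1}). \tag{18}$$

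Start from $\phi\varrho^m$, whose image under $L$ is $O(|\varrho|^{m-1})$. By (18), the Taylor terms of degree $l\ge m-1$ of the error can be removed by adding terms of degree $l+2$ in $(\varrho,\bar\varrho)$, with coefficients supported in $\operatorname{supp}\phi$. After finitely many steps, $L\Phi=O(|\varrho|^{l_0+1})$. The added terms vanish to order at least $m+1$ on $\Gamma$, so they do not contribute to $\langle\nu,\Phi\rangle$. This proves (17). □

*Proof of Proposition 4.* Let $F(\xi)=(\mu-\mu')(\xi e_\xi)$. Areas are bounded over the class, so (8) gives $|F(\xi)|\le Ce^{C|\xi|^2}$. By (5), the $L^2$ norm of $F$ on the imaginary unit ball is at most $C\varepsilon$.

Let $m=\lfloor\lambda/\log\lambda\rfloor$, and let $F_m$ be the Taylor polynomial of $F$ of degree $m-1$. Cauchy's estimates at radius $\sqrt m$ give $|F-F_m|\le(C|\xi|/\sqrt m)^m$ for $|\xi|\le\sqrt m/2$. Since $\varepsilon\le m^{-m}$, the $L^2$ norm of $F_m$ on the imaginary unit ball is at most $(C/\sqrt m)^m$. A polynomial of degree less than $m$ is bounded on $\{|\xi|\le R\}$, $R\ge1$, by $(CR)^m$ times this norm, as one sees by expanding it in Legendre polynomials on a cube. As $\alpha<1/2$, we obtain

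$$\sup_{|\xi|\le\lambda^\alpha}|F(\xi)|\le(C\lambda^\alpha/\sqrt m)^m\le e^{-c_1\lambda},\qquad c_1>0. \tag{19}$$

Let $\mathsf i_l,\mathsf k_l$ be the modified spherical Bessel functions, normalized by $\mathsf i_0(w)=\sinh w/w$ and $\mathsf k_0(w)=e^{-w}/w$. Let $P_l$ be the Legendre polynomials, and write $\hat z=z/|z|$. For $|x|\le2$ and $4\le|z|\le6$, the addition and Funk–Hecke formulas give $G(x-z)=\sum_lG_l(x,z)$, where
$$G_l=\frac{(2l+1)\kappa}{4\pi}\,\mathsf k_l(\kappa|z|)\,\mathsf i_l(\kappa|x|)\,P_l(\hat x\cdot\hat z)=\frac{(2l+1)\kappa}{(4\pi)^2}\,\mathsf k_l(\kappa|z|)\int_{|\theta|=1}e^{\kappa\theta\cdot x}P_l(\theta\cdot\hat z)\,d\theta.$$
Poisson's integral for $\mathsf i_l$ and the finite expansion of $\mathsf k_l$ give, for $\operatorname{Re}w\ge0$,
$$|\mathsf i_l(w)|\le\frac{e^{|w|}|w|^l}{(2l+1)!!},\qquad|\mathsf k_l(w)|\le\frac{e^{|w|}(2l-1)!!}{|w|^{l+1}}.$$

We bound the contribution of $G_l$ to $f(z)$ in two ways. The first expression, with interior gradient estimates for $\Delta_xG_l=\kappa^2G_l$, gives $e^{C|\kappa|}2^{-l}$. The second expresses the contribution through the values $F(\kappa\theta)$, so (19) gives $e^{C|\kappa|}(2l+1)!!\,e^{-c_1\lambda}$. Use the second bound for $l\le c_1\lambda/(2\log\lambda)$, where $(2l+1)!!\le e^{c_1\lambda/2}$, and the first for larger $l$. Since $|\kappa|=o(\lambda/\log\lambda)$, summation gives the result. □

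*Proof of Proposition 5.* With $r=|x-z|$,
$$n_x\cdot\nabla G(x-z)=\frac{n_x\cdot(z-x)}{4\pi r^3}(1+\kappa r)e^{-\kappa r},\qquad|(1+\kappa r)e^{-\kappa r}|\le Ce^{-|\kappa|r/2}.$$
Let $x_0$ be a point of $\mathcal S$ nearest to $z$, at distance $h$. Then $r\ge\max(h,|x-x_0|/2)$. The tangent ball condition gives $|n_x\cdot(z-x)|\le h+C|x-x_0|^2$ and $\sigma(B(x_0,t))\le Ct^2$. Hence $\int|n_x\cdot(z-x)|\,r^{-3}\,d\sigma\le C$, and the first claim follows.

For $z=x_0+hn_{x_0}$, we have $n_x\cdot(z-x)=h+O(|x-x_0|^2)$. The remainder contributes at most
$$C\int_{\mathcal S}\frac{e^{-|\kappa||x-x_0|/4}}{|x-x_0|}\,d\sigma(x)\le\frac C{|\kappa|}.$$
In the main term, the region $|x-x_0|>Rh$ contributes at most $C/R$. On the remaining region, for fixed $R$, both $\kappa r$ and $\kappa^2(s(x)-s(x_0))$ tend to $0$, and the surface dilated by $1/h$ tends to its tangent plane. All these limits are uniform over the class. Letting $R\to\infty$, we get
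$$e^{-\kappa^2s(x_0)/2}\,u(z)\to\int_{\mathbb R^2}\frac{dy}{4\pi(1+|y|^2)^{3/2}}=\frac12.\qquad\square$$

*Proof of Proposition 6.* Expansion in spherical harmonics gives
$$\int_{|\theta|=1}|f(z+r\theta)|^2\,d\theta=\sum_lc_l\,|\mathsf i_l(\kappa r)|^2,\qquad c_l\ge0.$$
The function $\mathsf i_l(w)$ is a constant multiple of $w^l\prod_m(1+w^2/j_{l,m}^2)$, where the $j_{l,m}$ are the positive zeros of the Bessel function of order $l+\frac12$. Since $\kappa^2$ is imaginary, $|\mathsf i_l(\kappa r)|^2$ is a positive multiple of
$$r^{2l}\prod_m\big(1+|\kappa|^4r^4/j_{l,m}^4\big).$$
Thus $\int_{B(z,r)}|f|^2$ is a power series in $r$ with nonnegative coefficients. By Hölder's inequality, its logarithm is convex in $\log r$. □
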